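# Fair and Strategy-Proof Allocation in Mobile Edge Computing with an Efficiency Guarantee Independent of the Number of Users and Access Points

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how much efficiency must be given up to make fair multi-resource allocation immune to manipulation in mobile edge computing (MEC) with multiple access points and divisible tasks. Meskar and Liang showed that Pareto Optimality (PO), Envy-Freeness (EF), Sharing Incentive (SI), and Strategy-Proofness (SP) conflict in this setting, and they gave up SP. We first prove that the conflict persists even if the scheduler measures every wireless channel, although any three of the properties are then compatible when tasks have positive computing demands. We then construct a rule, Rotating Seller Markets (RSM), that satisfies EF, SI, and SP exactly and may leave resources idle. RSM approximates proportional fairness, and hence the optimal Nash welfare, within a factor $12800(1+RS)$, where $R$ is the number of computing resource types and $S$ is the largest number of servers at one access point. The constant is large, but the factor does not depend on the number of users, the number of access points, or the channels. In particular, divisible goods with additive valuations and free disposal admit a truthful, envy-free, and proportional mechanism with a constant-factor Nash welfare guarantee.

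## 1 INTRODUCTION

In MEC, a user sends its tasks over a shared wireless link to an access point (AP), whose servers execute them. A task therefore consumes link bandwidth as well as computing resources such as CPU and memory. The bandwidth it needs depends on the channel between the user and the AP, so users disagree about which APs are valuable. An efficient scheduler must exploit this disagreement, relying on reports from the users themselves.

Four properties are commonly required of a multi-resource allocation rule [8, 12]:

- *Pareto Optimality (PO)*: no user can run more tasks unless another runs fewer.
- *Envy-Freeness (EF)*: no user could run more tasks with another user's resources.
- *Sharing Incentive (SI)*: every user does at least as well as under an equal split.
- *Strategy-Proofness (SP)*: no user gains from a false report.

Meskar and Liang [12] proved that, with multiple APs, PO and SP together exclude both EF and SI. This leaves two combinations of three properties. Their Maximum Task Product (MTP) rule achieves PO+EF+SI, but can be manipulated. Equal Division (EQ) achieves EF+SI+SP, but ignores the channels, and with $n$ users it can lose a factor of $n$ for everyone. Their results do not say whether a fair rule that cannot be manipulated must be nearly as inefficient as EQ. Nor do they say whether the conflict disappears when the APs measure the channels.

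We answer both questions in the negative. Our contributions are the following.

- We show that PO, EF, SI, and SP are incompatible even when all bandwidth demands are public (Theorem 1). With measured channels and positive computing demands, any three of them are compatible (Theorem 2). The obstruction is thus different from those in [12].
- We construct the deterministic rule RSM, and prove that it is feasible and satisfies SI, SP, and EF exactly (Theorems 3–5). It needs no payments, prior distribution, or channel measurements. It may leave resources idle.
- We prove that RSM is approximately proportionally fair, with a factor that depends only on the number of resource types and the number of servers per AP (Theorem 6). When bandwidth is the only resource, as in the impossibility proofs of [12], the factor is an absolute constant.

The efficiency guarantee is an average over users, rather than a bound for each user. Its constant is not optimized, and we make no claim about performance in small systems.

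Sec. 2 reviews related work, and Sec. 3 gives the model. Sec. 4 explains why known rules do not suffice. Sec. 5 presents the impossibility result, followed by RSM and its properties. Sec. 6 concludes.

## 2 RELATED WORK

Dominant Resource Fairness satisfies all four properties on a single server [8]. It was extended to heterogeneous servers by DRFH [18] and Task Share Fairness (TSF) [17], and to a single shared wireless link in [13]. Lou and Luo [10] study the utilitarian cost of SP in the single-server model. None of these models lets a user's demand vary across APs.

When bandwidth is the only resource, MEC is the problem of dividing goods among users with additive valuations. There SI is called proportionality, and the tension between PO and SP is classical [16]. Chen *et al.* [3] obtain a truthful, envy-free, and proportional mechanism for piecewise uniform valuations. Halpern *et al.* [9] study truthfulness and fairness for randomly drawn valuations.

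The closest work is the Partial Allocation (PA) mechanism of Cole, Gkatzelis, and Goel [5]. PA satisfies SP, gives every user at least $1/\mathrm e$ of its MTP utility, and satisfies EF for additive valuations. However, it violates SI. Bei *et al.* [1] interpolate between PA and MTP by relaxing SP. Competitive scoring rules [7], including the fractional rule of Ma, Tao, and Wang [11], satisfy EF, SI, and SP, but lose a factor linear in $n$. We know of no earlier rule with these three properties and a constant-factor guarantee for all additive valuations.

Our construction uses several known ideas. The auxiliary markets are variants of the Eisenberg–Gale program [6]. Buyers face Vickrey–Clarke–Groves (VCG) incentives in logarithmic utility, implemented by scaling their bundles, as in PA. Comparing another user with a copy of oneself is in the spirit of Moulin's uniform externalities [14], and Lemma 2 adapts translation submodularity from discrete convex analysis [15]. VCG mechanisms can run deficits in exchange and need not be envy-free [4]. Blumrosen and Dobzinski [2] address the first difficulty when money is available. We must overcome both without money.

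## 3 SYSTEM MODEL AND ALLOCATION PROPERTIES

We use the model of [12]. There is a set $\mathcal J$ of $n\ge2$ users, a set $\mathcal E$ of APs, and a possibly empty set $\mathcal R$ of computing resources. AP $e$ has a link of capacity one and a nonempty set $\mathcal S_e$ of servers. Server $s$ has capacity $c_{e,s,r}>0$ of resource $r$. A task of user $j$ needs $d_{j,r}>0$ of each $r\in\mathcal R$, and $d^{\rm BW}_{j,e}>0$ of the link if it runs at AP $e$.

Tasks are divisible. The utility of a resource allocation $\boldsymbol A_j$ is the number of tasks that it supports:

$$u_j(\boldsymbol A_j)=\sum_{e}\min\Big\{\frac{A^{\rm BW}_{j,e}}{d^{\rm BW}_{j,e}},\ \sum_{s\in\mathcal S_e}\min_{r\in\mathcal R}\frac{A_{j,e,s,r}}{d_{j,r}}\Big\},\tag{1}$$

where an empty minimum is infinite. A task allocation $x\ge0$ is feasible if

$$\sum_{j}\sum_{s}x_{j,e,s}d^{\rm BW}_{j,e}\le1,\qquad \sum_jx_{j,e,s}d_{j,r}\le c_{e,s,r}\qquad\text{for all }e,s,r.\tag{2}$$

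We write $x_j=\sum_{e,s}x_{j,e,s}$.

**Definition 1 (Allocation Rule).** A rule maps the reported demands to a feasible task allocation $f$. Each user receives exactly the resources that its assigned tasks need according to its report.

PO, EF, SI, and SP are evaluated with (1). For SI, the benchmark is a $1/n$ share of every link and server. Unless stated otherwise, a user may misreport all of its demands.

**Definition 2 (Measured Channels).** Channels are measured if $d^{\rm BW}_{j,e}=\rho_jg_{j,e}$, where the scheduler knows the coefficients $g_{j,e}$. User $j$ then reports only its bit rate $\rho_j$ and its computing demands.

**Definition 3 ($\beta$-Proportional Fairness).** A rule is $\beta$-proportionally fair if, in every environment, all $f_j$ are positive and every feasible $x$ satisfies

$$\frac1n\sum_{j}\frac{x_j}{f_j}\le\beta .$$

MTP, which maximizes $\prod_jx_j$, has $\beta=1$. For general $\beta$, the definition has three immediate consequences:

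- No feasible allocation improves every user by a factor greater than $\beta$.
- The Nash welfare $(\prod_jf_j)^{1/n}$ is at least $1/\beta$ of the optimum, by the inequality of arithmetic and geometric means.
- For each $\varepsilon>0$, all but $\varepsilon n$ users receive at least $\varepsilon/\beta$ of their MTP tasks, by Markov's inequality.

## 4 SHORTCOMINGS OF EXISTING ALLOCATION RULES

In the examples of this section, bandwidth is the only resource.

### 4.1 Equal Division and Scoring Rules

Take $n$ APs, and let user $j$ have demand one at AP $j$ and very large demand elsewhere. MTP gives each user one task, whereas EQ gives about $1/n$. A competitive scoring rule never gives a user more than $2/n$ of an AP. Its worst-case factor $\beta$ is therefore at least $n/2$.

### 4.2 Partial Allocation

With one AP and identical users, PA allocates only a fraction $(1-1/n)^{n-1}$ of the link. Hence PA violates SI, and so does every fixed mixture of rules that puts positive weight on PA.

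One might instead let each user choose between its PA bundle and the equal split. This is infeasible. Take $n\ge3$ APs, one user that can make almost no use of any AP except AP 1, and $n-1$ users with the same demand at every AP. The first user chooses its PA bundle, which contains more than $1/n$ of AP 1. All the others choose the equal split, and AP 1 is overloaded.

## 5 FAIR MULTI-RESOURCE ALLOCATION WITH ROTATING SELLER MARKETS

We first show that a rule satisfying EF, SI, and SP must lose some efficiency even with measured channels. We then construct such a rule whose loss is bounded even without them.

### 5.1 Impossibility Result

**Theorem 1.** No rule satisfies PO, EF, SI, and SP in all environments with two APs and one computing resource. This holds even if the only private information is one user's computing demand.

*Proof.* We leave capacities unnormalized. Each AP has one server. AP 1 has link capacity 10 and CPU capacity 10. AP 2 has link capacity 990 and CPU capacity 2000. There are 1000 users, with the following demands, where $\delta\in\{0.1,0.9\}$ is private.

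| User | Link at AP 1 | Link at AP 2 | CPU |
|---|---|---|---|
| 1 | 1 | 1 | $\delta$ |
| 2 | 1.1 | 1 | 0.99 |
| 3 | 0.7 | 1 | 1 |
| 4 | 0.98 | 1 | 1.4 |
| 996 ordinary users | 1 | 1 | 1 |

The CPU of AP 2 is never a bottleneck. Consider an allocation satisfying PO, EF, and SI. By SI, users 1 and 3 and all ordinary users run at least one task, and $x_2,x_4\ge0.99$. Adding the two link constraints gives

$$x_1+x_2+0.7x_3+0.98x_4\le4.\tag{3}$$

By PO, no feasible allocation with these task totals leaves both link and CPU spare at AP 1. By (3), users 1–4 run fewer than six tasks and cannot saturate either resource. Hence some ordinary user runs tasks at AP 1.

If one of users 1–4 has tasks at AP 2, we can *move it in* by exchanging a small number of them with equally many ordinary tasks at AP 1. Per task, this changes the (link, CPU) load of AP 1 by

$$(0,\delta-1),\quad(0.1,-0.01),\quad(-0.3,0),\quad(-0.02,0.4)$$

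for users 1, 2, 3, and 4, respectively.

**Case I ($\delta=0.9$).** Suppose user 2 has tasks at AP 2. Moving it in frees CPU, so the link of AP 1 must be saturated. User 3 must run entirely at AP 1, since moving users 2 and 3 in by equal amounts would free both resources. By (3), $x_1+x_2<2.33$. The CPU load of AP 1 thus exceeds its link load by at least

$$0.3x_3-0.1x_1-0.11x_2\ge0.3-0.11\cdot2.33>0,$$

which is infeasible. So user 2 runs entirely at AP 1. Since user 1 does not envy user 2, $x_1\ge1.1x_2\ge1.089$.

**Case II ($\delta=0.1$).** Suppose user 4 has tasks at AP 2. Moving it in frees link capacity, so the CPU of AP 1 must be saturated. User 1 must run entirely at AP 1, since moving users 1 and 4 in by equal amounts would free both resources. By (3), $0.7x_3+0.98x_4\le2.01$. The link load of AP 1 thus exceeds its CPU load by at least

$$0.9x_1-0.3x_3-0.42x_4\ge0.9-\tfrac37\cdot2.01>0,$$

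which is infeasible. So user 4 runs entirely at AP 1. Since user 3 does not envy user 4, $x_3\ge1.4x_4$. Now (3) gives $x_1\le4-0.99-1.96\cdot0.99<1.07$.

If its true demand is $0.1$, user 1 can therefore raise its utility from less than $1.07$ to at least $1.089$ by reporting $0.9$. □

All four properties are needed in Theorem 1. The next proof follows the max-min arguments used for DRFH and TSF [17, 18].

**Theorem 2.** Suppose $\mathcal R\neq\emptyset$, with all demands positive as in Sec. 3. Then some rule satisfies PO, EF, and SP. With measured channels, some rule satisfies PO, SI, and SP, and hence any three of the four properties are compatible.

*Proof.* Let $N_j>0$ depend only on user $j$'s report, and allocate $f_j=tN_j$ tasks with $t$ as large as possible. This rule satisfies PO. Indeed, in a dominating allocation, a user that gains could release a little of every resource of one server and its link. Sharing these resources would let $t$ increase.

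Suppose a false report of user $j$ produces level $t'$, and that its true utility is then at most $t'N_j$, where $N_j$ refers to its true demand. A gain would require $t'>t$. All users would then strictly gain, contradicting the maximality of $t$. So this bound implies SP.

First take $N_j=1/\max_rd_{j,r}$. At level $t'$, every bundle contains at most $t'$ of each computing resource, so it is worth at most $t'N_j$ to user $j$. This gives both SP and EF.

Next let $N_j$ be user $j$'s utility for the entire system. Then $t\ge1/n$, which is SI. With measured channels, each task allocated under a report $(\rho_j',d_j')$ supports exactly $c=\min\{\rho_j'/\rho_j,\min_rd'_{j,r}/d_{j,r}\}$ true tasks. Hence $cN_j'\le N_j$, and the true utility is $ct'N_j'\le t'N_j$.

MTP [12] and EQ provide the remaining two triples. □

Thus the incompatibility of PO+EF+SP in [12] depends on allowing tasks with no computing demand, and that of PO+SI+SP depends on unmeasured channels. Theorem 1 needs neither.

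### 5.2 Auxiliary Markets

RSM allocates *slices*, where a slice of an AP is the same fraction of its link and of each of its servers. User $j$'s utility for all of AP $e$ is

$$v_{j,e}=\min\Big\{\frac1{d^{\rm BW}_{j,e}},\ \sum_{s\in\mathcal S_e}\min_r\frac{c_{e,s,r}}{d_{j,r}}\Big\}.$$

Write $|x|$ for the sum of the coordinates of a vector $x$, and $x(T)=\sum_{e\in T}x_e$. A *type* is a vector $\theta\in\mathbb R_+^{\mathcal E}$ with $|\theta|=1$. User $j$ has type $\theta_j=v_j/|v_j|$.

A *bundle* $a\in\mathbb R_+^{\mathcal E}$ consists of the fraction $a_e/n$ of each AP $e$. It is worth $(|v_j|/n)\,\theta_j\cdot a$ tasks to user $j$. The equal split is the all-ones bundle $\mathbf 1$. Since $\theta\cdot\mathbf 1=1$ for every type, this bundle can serve as a currency.

For $A\ge0$, define

$$\phi_A(u)=\begin{cases}u,&u\le1+A,\\1+A+\ln(u-A),&u>1+A,\end{cases}\qquad \psi_A(\alpha)=\ln\alpha+A\Big(1-\frac1\alpha\Big).$$

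A *market* is a triple $M=(\pi,\mu,A)$, with reserve prices $\pi\in\mathbb R_+^{\mathcal E}$ and a charge $\mu>0$ on the peak load. A *population* $B$ is a finite list of buyers with types $\theta_j$ and weights $\tau_j>0$. Weights are one unless specified, and $B+\tau\eta$ denotes $B$ with an added buyer of type $\eta$ and weight $\tau$. The value of the market is given by the convex program

$$W_M(B)=\max_{y\ge0}\ \sum_j\tau_j\phi_A(\theta_j\cdot y_j)-\pi\cdot z-\mu s,\qquad z=\sum_j\tau_jy_j,\quad s=\max_ez_e.\tag{4}$$

For prices $P\ge0$, let $\alpha(\theta,P)=\max\{1,\max_e\theta_e/P_e\}$, with $0/0=0$.

**Lemma 1.** *Problem (4) has a solution. For every solution there are prices $P\ge\pi$ with $|P|=|\pi|+\mu$ such that the numbers $\alpha_j=\alpha(\theta_j,P)$ are finite and, with spending $w_j=P\cdot y_j$, the following hold.*

*(a) If $P_e>\pi_e$, then $z_e=s$. Hence $\sum_j\tau_jw_j=\pi\cdot z+\mu s$.*

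*(b) If buyer $j$ pays for $e$, meaning $P_ey_{j,e}>0$, then $\theta_{j,e}=\alpha_jP_e$. Hence $\theta_j\cdot y_j=\alpha_jw_j$.*

*(c) We have $w_j\le1+A$, and $w_j=1+A/\alpha_j$ if $\alpha_j>1$.*

*(d) Whenever $P'\ge\pi$ and $|P'|\le|\pi|+\mu$, we have $W_M(B)\le\sum_j\tau_j\psi_A(\alpha(\theta_j,P'))$. Equality holds for $P'=P$.*

*Proof.* The function $\phi_A$ is concave and differentiable. It grows logarithmically while the cost grows linearly, so a solution exists. The subgradients of $\pi\cdot z+\mu\max_ez_e$ are the vectors $P\ge\pi$ with $|P|=|\pi|+\mu$ that satisfy the first statement of (a). By optimality, there is such a $P$ for which each $y_j$ maximizes $\phi_A(\theta_j\cdot y)-P\cdot y$ over $y\ge0$.

Thus $\phi_A'(\theta_j\cdot y_j)\theta_{j,e}\le P_e$, with equality if $y_{j,e}>0$. Since $0<\phi_A'\le1$, this gives finiteness and (b). It also gives $\theta_j\cdot y_j=A+\alpha_j$ if $\alpha_j>1$, and $\theta_j\cdot y_j\le1+A$ otherwise, which proves (c).

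Finally, $\sup_{y\ge0}[\phi_A(\theta\cdot y)-P'\cdot y]=\psi_A(\alpha(\theta,P'))$ and $P'\cdot z\le\pi\cdot z+\mu s$. Both are attained with equality by the solution when $P'=P$, which proves (d). □

We call $P$ the *equilibrium prices*. A buyer is *active* if $\alpha_j>1$. Mixing $P$ with a strictly positive price vector shows that $W_M(B)$ is also the infimum of the bounds in (d) over strictly positive $P'\ge\pi$ with $|P'|=|\pi|+\mu$.

For a market with $A=0$, define

$$V_M(\theta\mid B)=\exp\big(W_M(B+\theta)-W_M(B)\big).$$

This will be the utility of a buyer of type $\theta$ that competes with $B$. The next lemma says that its worst competitor is a copy of itself.

**Lemma 2.** *If $A=0$, then $V_M(\theta\mid B+\theta)\le V_M(\theta\mid B+\eta)$ for all $B$, $\theta$, and $\eta$.*

*Proof.* We must show that

$$W_M(B+\theta+\theta)+W_M(B+\eta)\le W_M(B+\theta+\eta)+W_M(B+\theta).$$

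Take strictly positive $P,Q\ge\pi$ with $|P|=|Q|=|\pi|+\mu$. By Lemma 1(d), it suffices to find $P',Q'\ge\pi$, with sums at most $|\pi|+\mu$, such that

$$\alpha(\zeta,P')\alpha(\zeta,Q')\le\alpha(\zeta,P)\alpha(\zeta,Q)\quad\text{for every type }\zeta,\tag{5}$$

$$\alpha(\theta,P')^2\alpha(\eta,Q')\le\alpha(\theta,P)\alpha(\eta,P)\alpha(\theta,Q).\tag{6}$$

Let $\lambda=\alpha(\theta,Q)/\alpha(\theta,P)$. If $\lambda\le1$, take $P'=Q$ and $Q'=P$.

Otherwise, put $X=\sum_e(P_e/\lambda-Q_e)^+$. The continuous function $\nu\mapsto\sum_e(Q_e-P_e/\nu)^+$ vanishes for small $\nu>0$. At $\nu=1$ it equals $\sum_e(P_e-Q_e)^+\ge X$. Choose $\nu\in(0,1]$ at which it equals $X$, and set

$$\xi_e=\min\{\lambda,\max\{\nu,P_e/Q_e\}\},\qquad P_e'=\xi_eQ_e,\qquad Q_e'=P_e/\xi_e.$$

Both $P_e'$ and $Q_e'$ lie between $P_e$ and $Q_e$, so $P',Q'\ge\pi$. Moreover, $|Q'|=|Q|+X-X$ and $|P'|=|P|-\lambda X+\nu X\le|P|$.

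Since $P'_e\ge\min\{P_e,\lambda Q_e\}$, we have $\alpha(\theta,P')\le\alpha(\theta,P)$. Since $Q'\ge P/\lambda$, we have $\alpha(\eta,Q')\le\lambda\alpha(\eta,P)$. These give (6).

For (5), append a coordinate equal to one to $\zeta$, to $\xi$, and to all four price vectors. Each $\alpha$ is then simply a maximum of ratios. For any coordinates $e,e'$, the ratio $\xi_e/\xi_{e'}$ lies between $1$ and $(P_e/Q_e)/(P_{e'}/Q_{e'})$. Therefore

$$P'_eQ'_{e'}\ge\min\{Q_eP_{e'},\,P_eQ_{e'}\}.$$

So $\zeta_e\zeta_{e'}/(P_e'Q_{e'}')\le\alpha(\zeta,P)\alpha(\zeta,Q)$, which is (5). □

For $A=0$ and unit weights, put $V_j=V_M(\theta_j\mid B-j)$ and define the *buyer bundle*

$$b_j=\frac{V_j}{\alpha_j}\big((1-w_j)\mathbf 1+y_j\big)\ge0.\tag{7}$$

**Lemma 3.** *Let $A=0$, let all weights be one, and let $k$ be the number of active buyers.*

*(a) For every type $\theta$, we have $\theta\cdot b_j\le V_M(\theta\mid B-j)$, with equality for $\theta=\theta_j$.*

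*(b) We have $V_j\ge\alpha_j\ge1$.*

*(c) We have $\sum_j(b_j-\mathbf 1)\le3z-(k/2+\pi\cdot z/4)\mathbf 1$.*

*Proof.* By Lemma 1, $1-w_j+\theta_j\cdot y_j=\alpha_j$ and $\phi_0(\theta_j\cdot y_j)=\ln\alpha_j+w_j$. The first identity gives the equality in (a).

For $u\ge0$ and $w\le1$, the inequality $\ln(1+x)\le x$ gives $\phi_0(u)\ge\ln(1-w+u)+w$. Replace $\theta_j$ by $\theta$ in (4), keeping the same $y$. This yields

$$W_M(B-j+\theta)\ge W_M(B)+\ln\frac{1-w_j+\theta\cdot y_j}{\alpha_j},$$

which is the inequality in (a). Part (b) follows from Lemma 1(d), applied to $B-j$ with prices $P$.

Deleting buyer $j$ from the solution gives $W_M(B-j)\ge W_M(B)-\ln\alpha_j-w_j+\pi\cdot y_j$. Hence

$$V_j/\alpha_j\le\exp(w_j-\pi\cdot y_j)<3.$$

So $b_j-\mathbf 1\le3y_j-\sigma_j\mathbf 1$, where $\sigma_j=1-(1-w_j)V_j/\alpha_j$. Since $(1-w_j)\exp(w_j)\le1$ and $\pi\cdot y_j\le w_j\le1$,

$$\sigma_j\ge1-\exp(-\pi\cdot y_j)\ge\pi\cdot y_j/2.$$

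Also, $\sigma_j=1$ for active buyers. Thus $\sum_j\sigma_j\ge\max\{k,\pi\cdot z/2\}$, which proves (c). □

We also need to compare different markets.

**Lemma 4.** *Let $M=(\pi,\mu,A)$ and $M'=(\pi',\mu',0)$ have equilibrium prices $P$ and $Q$, and peak loads $s$ and $s'$.*

*(a) Suppose they have the same population with unit weights, and $\pi'\ge\pi$. If $k'$ buyers are active in $M'$, then $s(|P|-|Q|)\le(1+A)k'$.*

*(b) Suppose $\pi=\gamma\theta$ for a type $\theta$ and some $\gamma\ge1$, while $\pi'=0$ and $\mu'>(1+A)(\gamma+\mu)$. Let the populations be $B$ and $B+\tau\theta$, respectively, with $\tau>0$. Then every type $\eta$ in $B$ satisfies*

$$\alpha(\eta,P)\ge\frac{\alpha(\eta,Q)}{\gamma\,\alpha(\theta,Q)}.$$

*Proof.* (a) Let $T=\{e:P_e>Q_e\}$. On $T$ we have $P_e>\pi_e$, so the total spending on $T$ in $M$ is $sP(T)\ge s(|P|-|Q|)$. A buyer paying for $e\in T$ in $M$ has $\theta_{j,e}\ge P_e>Q_e$, so it is active in $M'$. Each such buyer spends at most $1+A$.

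(b) We may assume $\alpha(\eta,Q)>1$, so that $s'>0$. For $j\in B$, let $\lambda_j=\alpha(\theta_j,Q)/\alpha(\theta_j,P)$. By Lemma 1(b),

$$\begin{aligned}j\text{ pays for }e\text{ in }M&\ \Rightarrow\ 0<P_e\le\lambda_jQ_e,\\ j\text{ pays for }e\text{ in }M'&\ \Rightarrow\ P_e\ge\lambda_jQ_e>0.\end{aligned}\tag{8}$$

The set $L=\{e:(1+A)P_e<Q_e\}$ is nonempty, and the total spending on it in $M'$ is $s'Q(L)$. The added buyer pays for no $e\in L$, because $\theta_e\le P_e<Q_e$ there. By (8), any buyer that does pay for such an $e$ in $M'$ has $\lambda_j<1/(1+A)$. It is therefore active in $M$ and, by (8), spends only on $L$ there. It spends at most one in $M'$ and at least one in $M$. Hence $s'Q(L)\le sP(L)$, which implies

$$s\ge(1+A)s'>0.$$

Now let $\lambda=\gamma\alpha(\theta,Q)\ge1$ and $H=\{e:P_e>\lambda Q_e\}$. Since $\lambda Q\ge\pi$, the total spending on $H$ in $M$ is $sP(H)$. By (8), a buyer paying for some $e\in H$ in $M$ has $\lambda_j>\lambda$. It is therefore active in $M'$, where it spends exactly one, all on $H$. Thus

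$$sP(H)\le(1+A)s'Q(H)\le sQ(H).$$

This forces $H=\emptyset$. So $P\le\lambda Q$, and the claim follows. □

### 5.3 RSM and Properties

Let $K=3200$. For a type $\theta$ and each level $l=0,1,2,\dots$, define the markets

$$M_l(\theta)=(K\theta,\ 2^{-l}K,\ 0),\qquad G(\theta)=(\theta,\ 4K-1,\ 9),\qquad M_*=(0,\ 41K,\ 0),$$

and the *seller score*

$$D_l(\theta\mid B)=W_{M_l(\theta)}(B)+W_{G(\theta)}(B)-2W_{M_*}(B).\tag{9}$$

Each user $i$ acts in turn as the seller to the population $B_i$ of all other users. Solve $M_l(\theta_i)$ and $G(\theta_i)$ with population $B_i$, breaking ties in any fixed way, and let $z_{i,l}$ and $z_{i,G}$ be their load vectors. Let $b_{j,i,l}$ be the bundle (7) of buyer $j$ in $M_l(\theta_i)$. The seller's net trade is

$$t_{i,l}=\frac3K\Big[\big(D_l(\theta_i\mid B_i)+\theta_i\cdot q_{i,l}\big)\mathbf 1-q_{i,l}\Big],\qquad q_{i,l}=Kz_{i,l}+z_{i,G}.\tag{10}$$

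**RSM** gives user $j$ the bundle

$$a_j=\mathbf 1+\frac1{2n}\sum_{l\ge0}4^{-l}\Big[t_{j,l}+\sum_{i\ne j}(b_{j,i,l}-\mathbf 1)\Big].\tag{11}$$

It then assigns as many of $j$'s reported tasks as fit in these slices, and withholds the resources that they do not use. This last step preserves a truthful user's utility and cannot increase anyone's utility for any bundle. It therefore suffices to verify SI, SP, and EF for the linear utilities $\theta_j\cdot a$.

The parts of the rule have the following roles. Buyers trade only in the markets $M_l$, whose reserve prices exclude a copy of the seller. The first term of (9) makes the seller truthful, but it can be of order $\ln n$ per buyer, which is too much to pay. Subtracting $W_{M_*}$ reduces this payment but may cause envy, and the market $G$ repairs that. Finally, the savings at each level help to pay for the preceding level.

**Lemma 5.** *For all types $\theta,\eta$, populations $B$ with unit weights, and levels $l$:*

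*(a) $D_l(\theta\mid B+\theta)\le D_l(\theta\mid B+\eta)$;*

*(b) $D_l(\theta\mid B)\ge0$;*

*(c) $\theta\cdot t_{i,l}\le\frac3KD_l(\theta\mid B_i)$, with equality for $\theta=\theta_i$.*

*Proof.* A buyer of type $\theta$ has $\alpha(\theta,P)=1$ whenever $P\ge\theta$. By Lemma 1(d), adding it changes neither $W_{M_l(\theta)}$ nor $W_{G(\theta)}$. So (a) states that $h(0)\le h(1)$, where

$$h(\tau)=W_{M_l(\theta)}(B+\tau\eta)+W_{G(\theta)}(B+\tau\eta)-2W_{M_*}\big(B+\tau\eta+(1-\tau)\theta\big)$$

and buyers of weight zero are omitted.

Each of the three market values is finite and is an infimum of affine functions of $\tau$. Each is therefore concave and continuous on $[0,1]$, and so absolutely continuous. Let $P$, $P^G$, and $Q$ be their equilibrium prices at $\tau\in(0,1)$. By Lemma 1(d), these prices define supporting lines. Hence, for almost every $\tau$,

$$h'(\tau)=\ln\alpha(\eta,P)+\psi_9(\alpha(\eta,P^G))-2X,\qquad X=\ln\frac{\alpha(\eta,Q)}{\alpha(\theta,Q)}.$$

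This is nonnegative if $X\le0$. If $X>0$, apply Lemma 4(b) to $M_l(\theta)$ with $\gamma=K$, and to $G(\theta)$ with $\gamma=1$. Its hypothesis holds because $41K$ exceeds both $2K$ and $10\cdot4K$. We obtain

$$h'(\tau)\ge(X-\ln K)^++X+9(1-\exp(-X))-2X=9(1-\exp(-X))-\min\{X,\ln K\}.$$

The last expression vanishes at $0$, is concave on $[0,\ln K]$, and increases afterwards. It is positive at $\ln K<8.1$. Thus $h'\ge0$ almost everywhere, which proves (a).

By (a), replacing the buyers one at a time by copies of $\theta$ cannot increase the score. When all buyers have type $\theta$, all three market values are zero, by Lemma 1(d). This proves (b).

For (c), use the solutions of $M_l(\theta_i)$ and $G(\theta_i)$ as feasible points in $M_l(\theta)$ and $G(\theta)$. Since $M_*$ does not depend on the seller,

$$D_l(\theta\mid B_i)\ge D_l(\theta_i\mid B_i)+(\theta_i-\theta)\cdot q_{i,l}=\tfrac K3\,\theta\cdot t_{i,l},$$

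with equality for $\theta=\theta_i$. □

**Lemma 6.** *Fix a seller $i$, and let $k_l$ be the number of active buyers in $M_l(\theta_i)$. Then*

$$D_l(\theta_i\mid B_i)+\theta_i\cdot z_{i,G}\le385k_0+82(k_1+\dots+k_{l+1}).$$

*Proof.* Write $W_l,W_G,W_*$ for the three market values and $s_l,s_G$ for the peak loads. Apply Lemma 4(a) to the pairs $(M_l,M_{l+1})$ and $(G,M_0)$. This gives

$$2^{-l}Ks_l\le2k_{l+1},\qquad Ks_G\le5k_0.$$

Using the solution of $M_l$ in $M_{l-1}$ for $l\ge1$, and that of $M_0$ in $M_*$, we get

$$W_l-W_{l-1}\le2^{-l}Ks_l\le2k_{l+1},\qquad W_0-W_*\le41Ks_0\le82k_1.$$

Hence $W_l-W_*\le82(k_1+\dots+k_{l+1})$.

Next consider the solution of $G$. The difference $\phi_9(\theta_j\cdot y_j)-\phi_0(\theta_j\cdot y_j)$ is at most $9$. It is zero unless $\theta_j\cdot y_j>1$, in which case $w_j\ge1$. So it is at most $9w_j$. Also, $\sum_jw_j\le4Ks_G$ by Lemma 1(a). Using this solution in $M_*$ gives

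$$W_G+\theta_i\cdot z_{i,G}-W_*\le36Ks_G+41Ks_G\le385k_0.$$

Adding the two bounds proves the lemma. □

**Theorem 3.** RSM is well defined and feasible. That is, the series (11) converges, $a_j\ge0$ for all $j$, and $\sum_ja_j\le n\mathbf 1$.

*Proof.* By Lemma 1(a) and (c), $s_l\le2^ln/K$ and $s_G\le10n/(4K-1)\le n/3$. Together with Lemma 6 and the bound $V_j/\alpha_j<3$, this shows that for fixed $n$ the bracket in (11) is $O(2^l)$. So the series converges absolutely.

By Lemma 5(b), $t_{j,l}\ge-\frac3Kq_{j,l}\ge-(4\cdot2^ln/K)\mathbf 1$. Buyer bundles are nonnegative, so

$$a_j\ge\Big(1-\frac4K-\frac23\Big)\mathbf 1\ge0.$$

Now fix a seller $i$, and apply Lemma 3(c) with $\pi=K\theta_i$. The seller supplies the $3z_{i,l}$ that appears there. Its compensation $3\theta_i\cdot z_{i,l}$ is at most the buyers' saving $K\theta_i\cdot z_{i,l}/4$. Therefore

$$t_{i,l}+\sum_{j\ne i}(b_{j,i,l}-\mathbf 1)\le\Big[\frac3K\big(D_l(\theta_i\mid B_i)+\theta_i\cdot z_{i,G}\big)-\frac{k_l}2\Big]\mathbf 1.\tag{12}$$

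By Lemma 6,

$$\sum_{l\ge0}4^{-l}\big(D_l(\theta_i\mid B_i)+\theta_i\cdot z_{i,G}\big)\le\frac43\cdot385\,k_0+\frac{16}3\cdot82\sum_{l\ge1}4^{-l}k_l\le514\sum_{l\ge0}4^{-l}k_l.$$

Since $3\cdot514/K<1/2$, the sum of (12) over $l$ with weights $4^{-l}$ is nonpositive. Summing over sellers completes the proof. □

**Theorem 4.** RSM satisfies SI and SP.

*Proof.* By Lemma 5(b) and (c), $\theta_j\cdot t_{j,l}\ge0$. By Lemma 3(a) and (b), $\theta_j\cdot b_{j,i,l}\ge1$. Hence $\theta_j\cdot a_j\ge1$, which is SI.

Let user $j$ have true type $\theta$. Whatever it reports, Lemmas 5(c) and 3(a) give

$$\theta\cdot t_{j,l}\le\tfrac3KD_l(\theta\mid B_j),\qquad\theta\cdot b_{j,i,l}\le V_{M_l(\theta_i)}(\theta\mid B_i-j).$$

The right-hand sides do not depend on its report, and a truthful report attains all of them. This is SP. □

**Theorem 5.** RSM satisfies EF.

*Proof.* Fix users $i\ne j$ and a level $l$. We match each term of $a_i$ with a term of $a_j$ that user $j$ values at least as much.

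**Case I (both are buyers).** Let the seller be $p\notin\{i,j\}$. Put $M=M_l(\theta_p)$, and let $C$ consist of all users except $i$, $j$, and $p$. By Lemmas 3(a) and 2,

$$\theta_j\cdot b_{i,p,l}\le V_M(\theta_j\mid C+\theta_j)\le V_M(\theta_j\mid C+\theta_i)=\theta_j\cdot b_{j,p,l}.$$

**Case II (each buys from the other).** A buyer of type $\theta_j$ adds no value to $M_l(\theta_j)$. So Lemma 3 gives

$$\theta_j\cdot b_{i,j,l}\le V_{M_l(\theta_j)}(\theta_j\mid B_j-i)=1\le\theta_j\cdot b_{j,i,l}.$$

**Case III (both are sellers).** Let $C$ consist of all users except $i$ and $j$. By Lemma 5(c) and (a),

$$\theta_j\cdot t_{i,l}\le\tfrac3KD_l(\theta_j\mid C+\theta_j)\le\tfrac3KD_l(\theta_j\mid C+\theta_i)=\theta_j\cdot t_{j,l}.$$

Summing in (11) gives $\theta_j\cdot a_i\le\theta_j\cdot a_j$. □

**Theorem 6.** RSM is $12800\kappa$-proportionally fair, where $\kappa=1+|\mathcal R|\max_e|\mathcal S_e|$.

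*Proof.* Let $P^i$ be the equilibrium prices of $M_0(\theta_i)$, and let $\bar P=\frac1n\sum_iP^i$. Then $|\bar P|=2K$ and $\alpha(\theta_j,P^j)=1$. Every net trade in (11) has nonnegative value to user $j$. Keep only its purchases at level zero. Lemma 3(b) and the convexity of $\alpha(\theta_j,\cdot)$ give

$$\theta_j\cdot a_j\ge1+\frac1{2n}\sum_i\big(\alpha(\theta_j,P^i)-1\big)\ge\frac12\alpha(\theta_j,\bar P).\tag{13}$$

Let $x$ be any feasible task allocation, and define $\hat a_{j,e}=n\sum_sx_{j,e,s}/v_{j,e}$. For every $s\in\mathcal S_e$,

$$\frac1{v_{j,e}}\le d^{\rm BW}_{j,e}+\sum_r\frac{d_{j,r}}{c_{e,s,r}}.$$

Multiplying by $x_{j,e,s}$, summing over $j$ and $s$, and using (2), we find $\sum_j\hat a_j\le\kappa n\mathbf 1$. Moreover, $\theta_j\cdot\hat a_j\le\alpha(\theta_j,\bar P)\,\bar P\cdot\hat a_j$. By (13),

$$\sum_j\frac{x_j}{f_j}=\sum_j\frac{\theta_j\cdot\hat a_j}{\theta_j\cdot a_j}\le2\bar P\cdot\sum_j\hat a_j\le4K\kappa n.\qquad\square$$

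The analysis of the bundles (11) allows types with zero coordinates. It therefore applies to arbitrary additive valuations, for which every feasible allocation is already an allocation of slices and $\kappa=1$.

**Corollary 1.** For any number of divisible goods and any number of agents with nonnegative, nonzero additive valuations, there is a deterministic mechanism with free disposal and no payments that is truthful, envy-free, proportional, and $12800$-proportionally fair. In particular, it achieves at least $1/12800$ of the maximum Nash welfare.

## 6 CONCLUSION

We have studied rules that satisfy EF, SI, and SP in MEC with multiple APs. Such a rule cannot always be Pareto optimal, even if every channel is measured. Its loss, however, need not grow with the number of users or APs. RSM satisfies the three properties exactly and approximates proportional fairness within a factor determined only by the number of resource types and of servers per AP. We leave open whether the constant can be made small enough for practical use, whether the dependence on $\kappa$ can be removed, and whether all three properties are compatible with a comparable guarantee for every individual user.
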